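\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{lmodern,enumitem,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BD}{\bm{D}}
\newcommand{\BH}{\bm{H}}
\newcommand{\BI}{\bm{I}}
\newcommand{\BJ}{\bm{J}}
\newcommand{\BK}{\bm{K}}
\newcommand{\BM}{\bm{M}}
\newcommand{\BP}{\bm{P}}
\newcommand{\BQ}{\bm{Q}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\tw}{\widetilde{w}}
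\newcommand{\hw}{\widehat{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Stability and Faster Convergence for Stochastic Gauss--Newton in Overparameterized Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preconditioner built from the training data gives each sample a second way to influence the trained model. We study the cost of this influence for the projected stochastic Gauss--Newton (SGN) method on wide networks, and we strengthen both main theorems of Cayci (2025). For optimization, we show that tail averaging removes the logarithm of the number of iterations from the rate. For smooth losses, the dimension term is also divided by the batch size, and the finite-width error on realizable problems drops from $m^{-1/2}$ to $m^{-1}$. For generalization, we prove uniform stability without any lower bound on the neural tangent kernel. Above an explicit width, the bound has no additive finite-width term. Under linear persistence of excitation it is $\cO(1/n)$ for any number of iterations. Without excitation, we show in an explicit parameter range that SGN has the stability rate of convex SGD, and we give a matching lower bound.
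\end{abstract}

\section{Introduction}
Gauss--Newton methods rescale the gradient by a curvature matrix assembled from network Jacobians, which makes them attractive for ill-conditioned training problems \citep{bertsekas,martens}. This matrix also complicates the study of generalization. Replacing one sample changes a stochastic gradient only when that sample is drawn, whereas it changes a cumulative preconditioner at every later step.

\citet{cayci} gave finite-time optimization and stability bounds for a damped, projected stochastic Gauss--Newton method (SGN) with such a preconditioner. With $n$ samples, width $m$ and $k$ iterations, the training error in that work is $\cO(\bar r_k\log k/k+m^{-1/2})$, where $\bar r_k$ is the rank of an averaged Jacobian covariance. The stability bound requires a nondegenerate neural tangent kernel (NTK), and it has terms that do not vanish as $n\to\infty$. It also grows with $k$ even when the preconditioner stays well conditioned. Two questions follow.
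\begin{itemize}
\item \textbf{Convergence:} \emph{Is the factor $\bar r_k\log k$ necessary, and do larger batches reduce it?}
\item \textbf{Generalization:} \emph{Can SGN be as stable as SGD, even though its metric depends on the data?}
\end{itemize}
We address both for the same iteration and the same networks.

\subsection{Main Contributions}
Let $B$ be the batch size, $\eta$ the learning rate and $\lambda$ the damping. The quantity $\tau:=\eta Bk/\lambda$ is the sum of the step sizes of the SGD run obtained by deleting the Gauss--Newton term from the preconditioner. This summary suppresses regularity constants and logarithms of $m$, and the optimization rates take $\eta$ to be constant.

\paragraph{\textbullet\ Faster convergence.} Theorem~\ref{thm:opt} replaces $\bar r_k\log k$ by an effective dimension $\deff\le1+\min\{\bar r_k,n\}$. For smooth losses it gives the rate
\[
\cO\Big(\frac1k+\frac{\deff}{Bk}+\frac1{\sqrt m}\Big),
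\]
and the last term becomes $1/m$ on realizable problems.

\paragraph{\textbullet\ Stability without kernel nondegeneracy.} Theorem~\ref{thm:stab} drops the NTK assumption and is, up to constants, never weaker than the earlier bound. For wide networks it gives stability $\cO((\tau+\tau^2)/n)$. Under linear persistence of excitation it gives $\cO(1/n)$ uniformly in $k$, in place of $\cO(k/n+\sqrt k/m^{1/4})$.

\paragraph{\textbullet\ The optimal stability rate.} Theorem~\ref{thm:sharp} gives stability $\cO(\tau/n)$ for wide networks and every convex constraint set, provided that $B\sqrt k\gtrsim(\tau/\eta)^2$ or $B=n$. This proviso is not needed on paths where the projection is inactive. Proposition~\ref{prop:lower} shows that the order $\tau/n$ cannot be improved, even with a well-conditioned NTK.

\subsection{Related Works}
\paragraph{Convergence of Gauss--Newton methods.} The closest work is \citet{cayci}. We use its Lyapunov function and its cancellation of metric growth against loss curvature, which descend from the online Newton step \citep{hazan}. The guarantees we know for that method and its variants carry a logarithm of the horizon \citep{mahdavi,mhammedi,wang}. \citet{calandriello} replaced the dimension by an effective dimension, still with the logarithm. Logarithm-free rates are known for regularized empirical risk minimization \citep{koren}. Tail averaging removes the analogous logarithm for strongly convex SGD \citep{rakhlin}, but our objective need not even be convex. We use smoothness to exploit mini-batches as in \citet{dekel}.

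\paragraph{Generalization under preconditioning.} \citet{vary} prove on-average stability of multipass SGD with a \emph{fixed} preconditioner, under strong convexity or a Polyak--\L ojasiewicz condition. \citet{kharel} treat local minimizers of regularized nonlinear least squares, independently of the optimizer. \citet{zhou} obtain minimax rates for deep networks trained by GD and SGD. These results do not cover a metric that depends on the optimization path. We know of no stability bound for SGN other than that of \citet{cayci}.

\paragraph{Algorithmic stability.} We work with the notion of \citet{bousquet}. Our benchmark is the bound of \citet{hardt} for convex SGD, namely the sum of the step sizes divided by $n$; see \citet{zhang} for its tightness. The use of large width to control nonconvexity in a stability recursion appears in \citet{richards}. Our proof of Theorem~\ref{thm:sharp} uses a moving-average comparator, a device from last-iterate analysis \citep{zamani}. It also uses a summation by parts in the spirit of estimates for reflected processes \citep{tanaka}.

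\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\|v\|_{\BM}^2=v^\top\BM v$. An unmarked norm is the Euclidean or operator norm. In formal statements and proofs, $\lesssim$ hides only universal constants unless stated otherwise.

\section{Problem Setup}
\subsection{Learning Problem}
Samples $\bm z=(\bm x,y)$ satisfy $\|\bm x\|\le1$ and $|y|\le1$. For a predictor $\varphi(\cdot\,;w)$, a training set $\bm s=(\bm z_j)_{j\in[n]}$ and a sample distribution $\mathcal P$, the empirical and population risks are
\[
F(w)=\frac1n\sum_{j=1}^n\ell(\varphi(\bm x_j;w);\bm z_j),\qquad \cR(w)=\bE_{\bm z\sim\mathcal P}\,\ell(\varphi(\bm x;w);\bm z).
\]
Parameters lie in a compact convex set $\cC\subset\bR^p$ of diameter $r$. Both $\cC$ and the initial point $w_0\in\cC$ are fixed independently of the data. Let $w_\star$ minimize $F$ over $\cC$, and put $\cE(w)=F(w)-F(w_\star)$.

\begin{assumption}\label{as:sc}
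Each $\ell(\cdot\,;\bm z)$ is twice differentiable, with $\ell''\ge\nu>0$.
\end{assumption}
\begin{assumption}\label{as:sm}
Each $\ell(\cdot\,;\bm z)$ satisfies $\ell''\le\kappa$.
\end{assumption}
Assumption~\ref{as:sc} is always in force, and Assumption~\ref{as:sm} is invoked explicitly. The square loss and the regularized logistic loss satisfy both. The stability proof of \citet{cayci} also relies on Assumption~\ref{as:sm}, since it uses the Hessian formula for $\ell''=1$.

\subsection{Wide Feedforward Networks}
For a smooth activation $\sigma$, the network of depth $H$ and width $m$ is
\[
\bm x^{(0)}=\bm x,\qquad \bm x^{(h)}=m^{-1/2}\sigma(W^{(h)}\bm x^{(h-1)})\quad(h\in[H]),\qquad \varphi(\bm x;w)=c^\top\bm x^{(H)},
\]
where $w$ collects $c$ and the matrices $W^{(h)}$. Our upper bounds depend on the architecture only through constants $L,\beta,G$ such that, for all $w\in\cC$ and all samples,
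\[
\|\nabla_w\varphi(\bm x;w)\|\le L,\qquad\|\nabla_w^2\varphi(\bm x;w)\|\le\beta,\qquad|\ell'(\varphi(\bm x;w);\bm z)|\le G.
\]
Near a standard random initialization, at fixed depth and radius, one has $L=\widetilde\cO(1)$ and $\beta=\widetilde\cO(m^{-1/2})$ with high probability \citep{liu}. We use this only to express results in terms of $m$. Under Assumption~\ref{as:sm} we set
\[
\bar G:=G+\kappa Lr,\qquad\Lambda:=B(\kappa L^2+G\beta).
\]
The chain rule then gives $-G\beta\BI\preceq\nabla^2F\preceq(\Lambda/B)\BI$ on $\cC$.

\section{The Stochastic Gauss--Newton Method}
Let $I_0,I_1,\dots$ be independent, uniformly random $B$-subsets of $[n]$. Write $\bE_t$ for expectation given $I_0,\dots,I_{t-1}$. Put $g_j(w)=\nabla_w\varphi(\bm x_j;w)$ and $\ell_j'(w)=\ell'(\varphi(\bm x_j;w);\bm z_j)$. Let $\BJ_t$ have rows $g_j(w_t)^\top$ for $j\in I_t$, and define
\[
\Psi_t=\sum_{j\in I_t}\ell_j'(w_t)g_j(w_t),\qquad\BH_{-1}=\lambda\BI,\qquad\BH_t=\BH_{t-1}+\BJ_t^\top\BJ_t.
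\]
SGN projects $w_t-\eta\BH_t^{-1}\Psi_t$ onto $\cC$ in the $\BH_t$-norm. Equivalently,
\begin{equation}\label{eq:sgn}
w_{t+1}=\arg\min_{w\in\cC}\Big\{\eta\ip{\Psi_t}{w-w_t}+\tfrac12\|w-w_t\|_{\BH_t}^2\Big\}.
\end{equation}
With $\delta_t=w_{t+1}-w_t$, the optimality condition is
\begin{equation}\label{eq:vi}
\ip{\BH_t\delta_t+\eta\Psi_t}{u-w_{t+1}}\ge0\qquad\text{for all }u\in\cC.
\end{equation}
We fix a horizon $k\ge2$ and assume $\eta\ge2/\nu$ throughout. The output is the tail average
\[
\hw_k=\frac1{\lfloor k/2\rfloor}\sum_{t=\lceil k/2\rceil}^{k-1}w_t.
\]
We also write $h_t=\tr(\BH_t^{-1}\BJ_t^\top\BJ_t)$ for the leverage of batch $t$.

\begin{remark}[Normalization]
\citet{cayci} multiplies $\BJ_t^\top\BJ_t$ by a parameter $\alpha$. The iterates depend only on $\eta/\alpha$ and $\lambda/\alpha$, so we take $\alpha=1$, including when we quote that paper. Our condition $\eta\ge2/\nu$ is its condition $\xi\ge2/\nu$.
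\end{remark}

\section{Optimization Bounds for SGN}\label{sec:opt}
\subsection{Finite-Time Error of the Tail Average}
Define
\[
\Sigma=\frac1n\sum_{j=1}^ng_j(w_0)g_j(w_0)^\top,\qquad\deff=1+\tr\Big[\Sigma\Big(\Sigma+\frac\lambda{Bk}\BI\Big)^{-1}\Big].
\]
Then $\deff\le1+\min\{\operatorname{rank}\Sigma,\,BkL^2/\lambda\}$.

\begin{theorem}[Convergence of SGN]\label{thm:opt}
If $\lambda\ge Bk\beta^2r^2$, then
\begin{equation}\label{eq:opt}
\bE\,\cE(\hw_k)\lesssim\frac{r^2\big(\lambda+L^2\log(2\deff)\big)}{\eta Bk}+\frac{b\,\eta G^2\deff}{Bk}+\epsilon
\end{equation}
with $b=B$ and $\epsilon=G\beta r^2$. Under Assumption~\ref{as:sm}, the following improvements hold separately or together.
\begin{enumerate}[label=(\roman*)]
\item If $2\eta\Lambda\le\lambda$, one may take $b=\one\{B<n\}$.
\item If $\eta\ge4/\nu$, one may take $\epsilon=\epsilon_\star:=G_\star\beta r^2+\kappa^2\beta^2r^4/\nu$, where $G_\star=\frac1n\sum_j|\ell_j'(w_\star)|$.
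\end{enumerate}
\end{theorem}

\begin{remark}[Comparison]
For the average of all iterates, Theorem~1 and Proposition~1 of \citet{cayci} give a bound of order
\[
\frac{r^2(\lambda+BL^2)}{\eta Bk}+\frac{\eta G^2\,\bar r_k\log k}{k}+\frac{\beta^2r^4}{\eta}+G\beta r^2,
\]
where $\bar r_k\ge\operatorname{rank}\Sigma$. Our damping condition costs nothing in this comparison: adding $Bk\beta^2r^2$ to $\lambda$ adds at most $\beta^2r^4/\eta$ to \eqref{eq:opt}. Thus the factor $\log k$ disappears under the same assumption on the loss. In case (i), the choice $\lambda=2\eta\Lambda+Bk\beta^2r^2$ gives the rate stated in the introduction.
\end{remark}

The proof is in Appendix~\ref{app:opt}. Summing the Lyapunov drift from time zero accumulates a log-determinant. To avoid this, we bound the Lyapunov function at time $t$ by a multiple of $t$ times the optimality gap, plus a constant. The drift then pulls it back at rate $1/t$, so it stays bounded, and only the second half of the run has to be summed.

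\subsection{Realizable Problems in the Kernel Regime}
\begin{corollary}\label{cor:ntk}
Take the square loss, $\eta\ge4$ and $\lambda=2\eta\Lambda+Bk\beta^2r^2$. If some $w\in\cC$ fits every training label to within $\varrho$, then
\[
\bE F(\hw_k)\lesssim\frac{(L^2+G\beta)r^2}k+\frac{\eta G^2\deff+L^2r^2\log(2\deff)}{Bk}+\varrho^2+\beta^2r^4.
\]
\end{corollary}
\begin{proof}
We have $F(w_\star)\le\varrho^2/2$ and $G_\star\le\sqrt{2F(w_\star)}\le\varrho$. Apply Theorem~\ref{thm:opt} with both improvements.
\end{proof}
For shallow networks and targets in the NTK class, the proof of Corollary~1 in \citet{cayci} provides $\varrho=\widetilde\cO(m^{-1/2})$. The width term $\widetilde\cO(m^{-1/2})$ of that corollary therefore improves to $\widetilde\cO(m^{-1})$.

\section{Generalization Bounds for SGN}\label{sec:gen}
\subsection{Uniform Stability}
Let $\bm s,\bm s'$ differ only at index $j^\star$. Run SGN on both sets from $w_0$ with the same index sets $I_t$, and mark the second run with primes. Put
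\[
\Delta_t=w_t-w_t',\qquad\bar\BH_t=\tfrac12(\BH_t+\BH_t').
\]
The uniform stability constant satisfies
\begin{equation}\label{eq:us}
\epsilon_{\rm stab}:=\sup_{\bm s,\bm s',\bm z}\bE\big[\ell(\varphi(\bm x;\hw_k);\bm z)-\ell(\varphi(\bm x;\hw_k');\bm z)\big]\le GL\sup_{\bm s,\bm s'}\max_{t\le k}\bE\|\Delta_t\|.
\end{equation}
The same inequality holds for the last iterate and for the average of all iterates. For i.i.d.\ data, $|\bE[\cR(\hw_k)-F(\hw_k)]|\le\epsilon_{\rm stab}$ \citep[Theorem~2.2]{hardt}. It therefore suffices to bound $\Delta_t$.

\subsection{Stability without Kernel Nondegeneracy}
Fix numbers $\lambda_t\ge\lambda$, and let $E$ be an event on which $\BH_t,\BH_t'\succeq\lambda_t\BI$ for all $t<k$. One may always take $\lambda_t=\lambda$ and $\bP(E)=1$. Define
\[
\Gamma_l=\eta B\sum_{t<l}\frac1{\sqrt{\lambda_t}}\Big(1+\frac{BL^2(t+1)}{\lambda_t}\Big),\qquad\Theta_k=\max_{1\le l\le k}\frac{\Gamma_l}{\sqrt{\lambda_{l-1}}}.
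\]

\begin{theorem}[Stability of SGN]\label{thm:stab}
Let Assumption~\ref{as:sm} hold and let $\eta\kappa BL^2\le\lambda$. At every width,
\begin{equation}\label{eq:stab1}
\bE\big[\|\Delta_k\|_{\bar\BH_{k-1}}\one_E\big]\le4\Gamma_k\Big(\frac{GL}n+\bar G\beta r\Big).
\end{equation}
If in addition $8\bar G\beta\Theta_k\le1$, then
\begin{equation}\label{eq:stab2}
\bE\big[\|\Delta_k\|_{\bar\BH_{k-1}}\one_E\big]\le\frac{8GL\Gamma_k}n,\qquad\max_{t\le k}\bE\big[\|\Delta_t\|\one_E\big]\le\frac{8GL\Theta_k}n.
\end{equation}
\end{theorem}

\begin{remark}[Comparison]
Theorem~2 of \citet{cayci} assumes that the NTK Gram matrix is at least $\mu_0^2\BI$ on $\cC$. Its conditions also imply $\eta\Lambda\le\lambda$ and $\eta\ge8B\Lambda/(\mu_0\nu)^2$, with $\kappa=1$. These imply our step-size conditions because $\mu_0\le L$. Up to regularity constants, it bounds the left side of \eqref{eq:stab1} by
\begin{equation}\label{eq:old}
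k\sqrt{\eta B\beta}+kB^{3/2}\beta+B^2\Big(\beta+\frac1n\Big)\sum_{t<k}\frac{t+1}{\sqrt{\lambda_t}}+\frac{\eta B}n\sum_{t<k}\frac1{\sqrt{\lambda_t}}.
\end{equation}
The bound \eqref{eq:stab1} keeps the last term. It multiplies each summand of the third term by $\eta/\lambda_t\le1/(\kappa BL^2)$. It replaces the first two terms by $\beta\eta B\sum_t\lambda_t^{-1/2}$, which is at most $\sqrt{\eta B\beta/\lambda}$ times the first. In \eqref{eq:stab2} all additive width terms are gone.
\end{remark}

\begin{corollary}[Time-uniform stability under persistence of excitation]\label{cor:pe}
Let Assumption~\ref{as:sm} hold and let $\eta\kappa BL^2\le\lambda$. Suppose that on an event $E$ both runs satisfy $\sum_{s\le t}\BJ_s^\top\BJ_s\succeq\mu B(t+1)\BI$ for all $t\ge k_0$. Put
\[
\Theta_\infty=\frac{k_0(k_0+1)}{\kappa L^2}+\frac{2\eta}\mu\Big(1+\frac{L^2}\mu\Big).
\]
If $8\bar G\beta\Theta_\infty\le1$, then $\sup_{t\ge0}\bE[\|\Delta_t\|\one_E]\le8GL\Theta_\infty/n$.
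\end{corollary}
For given $\mu$ and $k_0$, the required width depends on neither $n$ nor $k$. Under the same excitation condition, \citet{cayci} reports $\cO(k/n+\sqrt k/m^{1/4})$.

\subsection{The Optimal Stability Rate}
Recall that $\tau=\eta Bk/\lambda$. Without excitation we have $\Theta_k\le\tau(1+L^2\tau/\eta)$. The factor $1+L^2\tau/\eta$ is the worst-case condition number of $\BH_{k-1}$, and it separates \eqref{eq:stab2} from the SGD rate $\tau/n$. The next theorem shows when it can be removed.

For $B<n$, let $\cD$ be the value of $\bE\sum_{t<k}h_t$ for SGN run on the $n-1$ samples common to $\bm s$ and $\bm s'$. For $B=n$, set $\cD=0$. We always have $\cD\le BkL^2/\lambda$. If $\lambda\ge Bk\beta^2r^2$, Lemma~\ref{lem:metric} below also gives $\cD\le6\deff\log(ek)$, with $\deff$ computed on the common samples.

\begin{theorem}[SGN attains the stability rate of SGD]\label{thm:sharp}
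Let Assumption~\ref{as:sm} hold, and suppose that
\begin{equation}\label{eq:width}
2\eta\Lambda\le\lambda,\qquad8\bar G\beta\,\tau\big(1+L^2\tau/\eta\big)\le1.
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item For every compact convex $\cC$,
\[
\bE\max_{t\le k}\|\Delta_t\|\lesssim\frac{\bar GL\tau}n\Bigg(1+\sqrt{\frac{L^2\cD\sqrt k}\lambda}\Bigg)\le\frac{\bar GL\tau}n\Big(1+\frac{L^2\tau}{\eta B^{1/2}k^{1/4}}\Big).
\]
In particular, $\epsilon_{\rm stab}\lesssim G\bar GL^2\tau/n$ if $B=n$ or $B\sqrt k\ge(L^2\tau/\eta)^2$.
\item Let $E_0$ be the event that the projection is inactive in both runs at all steps $t<k$. Then
\[
\bE\Big[\max_{t\le k}\|\Delta_t\|\,\one_{E_0}\Big]\le\frac{8\bar GL\tau}n.
\]
\end{enumerate}
\end{theorem}

\begin{proposition}[Lower bound]\label{prop:lower}
Take the square loss and a one-hidden-layer $\tanh$ network with input dimension $n$, whose width $m\ge n$ is a power of two. There are $w_0$ and $\cC$, with $L,G,r\lesssim1$ and $\beta\lesssim m^{-1/2}$, such that
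\[
\epsilon_{\rm stab}\ge\tfrac18\min\{1,\tau/n\}
\]
for all $B\le n$, $k\ge2$ and $\lambda\ge\eta\ge2$. The training sets that attain this bound have NTK Gram matrix at least $\frac12\BI$ on $\cC$.
\end{proposition}

Kernel nondegeneracy therefore does not improve the worst-case rate. Our two sets of upper bounds can also be used with the same hyperparameters.

\begin{corollary}[Excess risk after many passes]\label{cor:risk}
Let Assumption~\ref{as:sm} hold, let the data be i.i.d., and take $\lambda=\eta Bk/\sqrt n$. There is a constant $C$, depending only on $\eta,\nu,\kappa,G,L,r$, such that if $k\ge C\sqrt n$, $B\sqrt k\ge n$ and $\beta\le1/(Cn)$, then
\[
\bE\,\cR(\hw_k)-\min_{\cC}\cR\le C/\sqrt n.
\]
\end{corollary}

\begin{remark}[Optimization versus stability]
Take $\lambda_t=\lambda$. The stability bound that follows from \eqref{eq:old} contains the term $\tau Bk/(\eta n)$, and the earlier optimization bound contains $1/\tau$. Their product is $Bk/(\eta n)$. For bounded $\eta$, those two bounds cannot both tend to zero once a full pass has been made. Corollary~\ref{cor:risk} allows arbitrarily many passes.
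\end{remark}

\subsection{Outline of the Stability Analysis}\label{sec:outline}
Call two runs from $w_0$ \emph{neighboring} if, at each step $t$, their batches either contain the same samples ($\chi_t=0$) or differ by the replacement of one sample ($\chi_t=1$). Put $N_t=\sum_{s\le t}\chi_s$. The runs on $\bm s$ and $\bm s'$ are neighboring, with $\chi_t=\one\{j^\star\in I_t\}$.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let Assumption~\ref{as:sm} hold and let $\eta\kappa BL^2\le\lambda$. For neighboring runs, one can write
\[
\Psi_t-\Psi_t'=\BJ_t^\top\BD_t\BJ_t\Delta_t+\rho_t,\qquad\BH_t-\BH_t'=\BP_t+\BQ_t,\qquad\BP_t=\sum_{s\le t}\chi_s\big(u_su_s^\top-u_s'u_s'^\top\big).
\]
Here $\BD_t$ is diagonal with entries in $[\nu,\kappa]$, the vectors $u_s,u_s'$ have norm at most $L$, and
\[
\|\rho_t\|\le2GL\chi_t+B\bar G\beta\|\Delta_t\|,\qquad\|\BP_t-\BP_{t-1}\|\le L^2\chi_t,\qquad\|\BQ_t\|\le2BL\beta\sum_{s\le t}\|\Delta_s\|.
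\]
Moreover,
\begin{equation}\label{eq:energy}
\|\Delta_{t+1}\|_{\BH_t}^2-\|\Delta_t\|_{\BH_{t-1}}^2+\frac\lambda2\|\Delta_{t+1}-\Delta_t\|^2\le-2\ip{\eta\rho_t+(\BP_t+\BQ_t)\delta_t'}{\Delta_{t+1}}.
\end{equation}
\end{lemma}

In \eqref{eq:energy}, the metric mismatch multiplies a single step $\delta_t'$, whereas in \citet{cayci} it multiplies the diameter of $\cC$. In addition, every error containing $\beta$ is proportional to some $\|\Delta_s\|$, so it can be absorbed at large width. These two facts give Theorem~\ref{thm:stab}.

For Theorem~\ref{thm:sharp} we also need cancellation among the terms $\BP_t\delta_t'$. We split $w_t'$ into a moving average, which has small weighted length, and a remainder, which has a small weighted sum of squares. Summation by parts pairs the remainder with $\Delta_{t+1}-\Delta_t$, and the last term on the left of \eqref{eq:energy} absorbs the result. Complete proofs are in Appendix~\ref{app:gen}.

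\section{Conclusions}
Tail-averaged SGN converges without a logarithmic loss in the horizon, and its stability requires no spectral assumption on the NTK. For wide networks, its worst-case uniform stability has order $\min\{1,\tau/n\}$ in the range of Theorem~\ref{thm:sharp}(i). We have not determined the optimal order when the batch and the damping are both small and the projection is active. There our upper bound exceeds the lower bound by a factor of at most order $1+L^2\tau/(\eta B^{1/2}k^{1/4})$. We also do not know whether the width required by \eqref{eq:width}, roughly $m\gtrsim\tau^4$ for constant $\eta$, is necessary.

\appendix
\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\begin{lemma}[Drift]\label{lem:drift}
Let $u\in\cC$ be determined by $I_0,\dots,I_{t-1}$. Then
\[
\bE_t\|w_{t+1}-u\|_{\BH_t}^2\le\|w_t-u\|_{\BH_{t-1}}^2-2\eta B\,\bE_t[F(w_{t+\iota})-F(u)]+\eta B\,\mathrm{err}+3b\eta^2G^2\,\bE_th_t
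\]
holds with $(\iota,b)=(0,B)$. If Assumption~\ref{as:sm} holds and $2\eta\Lambda\le\lambda$, it also holds with $(\iota,b)=(1,\one\{B<n\})$. In both cases, $\mathrm{err}$ may be any of the following:
\begin{enumerate}[label=(\alph*)]
\item $G\beta r^2+\beta^2r^4/(2\eta)$;
\item $\bar G\beta\|w_t-u\|^2$, under Assumption~\ref{as:sm};
\item $\epsilon_\star+\beta^2r^4/(2\eta)$, under Assumption~\ref{as:sm}, if $\eta\ge4/\nu$ and $u=w_\star$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the square and using \eqref{eq:vi} gives $\|w_{t+1}-u\|_{\BH_t}^2\le\|w_t-u\|_{\BH_{t-1}}^2+T_1+T_2$, where
\[
T_1=\|\BJ_t(u-w_t)\|^2+2\eta\ip{\Psi_t}{u-w_t},\qquad T_2=-2\eta\ip{\Psi_t}{\delta_t}-\|\delta_t\|_{\BH_t}^2.
\]

\paragraph{Bounding $T_1$.} Let $f_j=\varphi(\bm x_j;u)-\varphi(\bm x_j;w_t)$ and $\varepsilon_j=f_j-\ip{g_j(w_t)}{u-w_t}$. Then $|\varepsilon_j|\le\frac\beta2\|u-w_t\|^2$ and $|\varepsilon_j|\le2Lr$. Write $\ell_j(w)$ for the loss on sample $j$. Sample $j$ contributes $(f_j-\varepsilon_j)^2+2\eta\ell_j'(w_t)(f_j-\varepsilon_j)$ to $T_1$. By strong convexity, this is at most
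\[
2\eta\big(\ell_j(u)-\ell_j(w_t)\big)+\Big[-(\eta\nu-2)f_j^2+2\eta|\ell_j'(w_t)||\varepsilon_j|+2\varepsilon_j^2\Big].
\]
It suffices to bound the average of the bracket over $j\in[n]$ by $\eta\,\mathrm{err}$. Choice (a) follows from $\eta\nu\ge2$. For (b), use also $2\varepsilon_j^2\le2Lr\beta\|u-w_t\|^2$ and $2\le\eta\kappa$. For (c), use $|\ell_j'(w_t)|\le|\ell_j'(w_\star)|+\kappa|f_j|$, $\eta\nu-2\ge\eta\nu/2$, and
\[
\kappa\beta r^2|f_j|-\tfrac\nu2f_j^2\le\kappa^2\beta^2r^4/(2\nu).
\]
Hence $\bE_tT_1\le2\eta B(F(u)-F(w_t))+\eta B\,\mathrm{err}$.

\paragraph{Bounding $T_2$.} We always have $T_2\le\eta^2\|\Psi_t\|_{\BH_t^{-1}}^2\le\eta^2BG^2h_t$, which proves the case $\iota=0$.

For $\iota=1$, put $\zeta_t=\Psi_t-B\nabla F(w_t)$. Smoothness of $F$ and $\eta\Lambda\le\lambda/2$ give
\begin{align*}
T_2&\le2\eta B\big(F(w_t)-F(w_{t+1})\big)-2\eta\ip{\zeta_t}{\delta_t}-\tfrac12\|\delta_t\|_{\BH_t}^2\\
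&\le2\eta B\big(F(w_t)-F(w_{t+1})\big)+2\eta^2\|\zeta_t\|_{\BH_{t-1}^{-1}}^2.
\end{align*}
The matrix $\BH_{t-1}$ is fixed under $\bE_t$. The variance formula for sampling without replacement therefore yields
\[
\bE_t\|\zeta_t\|_{\BH_{t-1}^{-1}}^2\le\frac{bBG^2}n\sum_j\|g_j(w_t)\|_{\BH_{t-1}^{-1}}^2=bG^2\,\bE_t\tr(\BH_{t-1}^{-1}\BJ_t^\top\BJ_t).
\]
Finally, $\lambda\ge2\eta\kappa BL^2\ge4BL^2$ implies $\BH_t\preceq\frac54\BH_{t-1}$, so the trace is at most $\frac54h_t$.
\end{proof}

We use two known facts about random matrices.
\begin{itemize}
\item The expectation of a convex function of a sum of matrices sampled without replacement is at most its expectation under sampling with replacement \citep{hoeffding,gross}.
\item Let $\bm Y$ be a sum of independent positive semidefinite matrices, each of norm at most $a$. Suppose $\bE\bm Y\preceq\BM$ with $\|\BM\|=1$. Then, for $\varepsilon\ge a$,
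\[
\bP(\|\bm Y\|\ge1+\varepsilon)\le2\tr(\BM)\big[e^\varepsilon/(1+\varepsilon)^{1+\varepsilon}\big]^{1/a}
\]
\citep[Theorem~7.2.1]{tropp}.
\end{itemize}

\begin{lemma}[Size of the metric]\label{lem:metric}
Let $\lambda\ge Bk\beta^2r^2$.
\begin{enumerate}[label=(\roman*)]
\item For $0\le t<k$, $\bE h_t\le6\deff/(t+1)$.
\item For $1\le t\le k$, there is a random variable $Z_t\ge0$ such that
\[
\BH_{t-1}\preceq9tB\Sigma+(3\lambda+9Z_t)\BI,\qquad\bE Z_t\le\lambda+L^2\big(2+\log(2\deff)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\BK_t$ have rows $g_j(w_0)^\top$ for $j\in I_t$, and let $\BA_t=\lambda\BI+\sum_{s\le t}\BK_s^\top\BK_s$. Since $\|\BJ_s-\BK_s\|_F^2\le B\beta^2r^2\le\lambda/k$, the inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$ gives
\[
\tfrac13\BA_t\preceq\BH_t\preceq3\BA_t,\qquad h_t\le6\tr(\BA_t^{-1}\BK_t^\top\BK_t)+2/k\qquad(t<k).
\]

(i) The matrices $\BK_0,\dots,\BK_t$ are exchangeable, and $\BA\mapsto\tr\BA^{-1}$ is convex. Therefore
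\[
(t+1)\,\bE\tr(\BA_t^{-1}\BK_t^\top\BK_t)=\bE\tr(\BI-\lambda\BA_t^{-1})\le\tr\big(\BI-\lambda(\bE\BA_t)^{-1}\big)\le\deff-1.
\]
This proves (i).

(ii) Put $\bm S=\BA_{t-1}-\lambda\BI$ and $Z_t=\max\{0,\lambda_{\max}(\bm S/3-tB\Sigma)\}$. The matrix inequality follows from $\BH_{t-1}\preceq3\BA_{t-1}$. Since $Z_t$ is convex in $\bm S$, we may bound its mean as if all $tB$ indices were independent.

For $x\ge\lambda+L^2$, let $\bm Y=(x\BI+tB\Sigma)^{-1/2}\bm S(x\BI+tB\Sigma)^{-1/2}$. Its summands have norm at most $L^2/x\le1$. Its mean has norm at most one and trace at most $\deff-1$. Raising the largest eigenvalue of the mean to one gives a matrix $\BM$ with $\tr\BM\le\deff$. With $\varepsilon=2$ we obtain
\[
\bP(Z_t>x)\le\bP(\|\bm Y\|\ge3)\le2\deff(e^2/27)^{x/L^2}\le2\deff\,e^{-x/L^2}.
\]
Integrating this tail from $x=\lambda+L^2+L^2\log(2\deff)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
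Let $(\iota,b)$ and $\epsilon$ correspond to the case under consideration. Put
\[
a_t=\bE\|w_t-w_\star\|_{\BH_{t-1}}^2,\qquad e_t=\bE\,\cE(w_t),\qquad U=r^2\big(\lambda+L^2\log(2\deff)\big)+b\eta^2G^2\deff+\eta Bk\epsilon.
\]
Lemma~\ref{lem:drift}, Lemma~\ref{lem:metric}(i) and $Bk\beta^2r^4\le\lambda r^2$ give a universal constant $C_1$ with
\begin{equation}\label{eq:rec}
a_{t+1}\le a_t-2\eta Be_{t+\iota}+\frac{C_1U}{t+1}\qquad(0\le t<k).
\end{equation}

\paragraph{Bounding $a_t$ by the optimality gap.} Let $V(w)=\frac1n\sum_j(\varphi(\bm x_j;w)-\varphi(\bm x_j;w_\star))^2$. Strong convexity of $\ell$ and a Taylor expansion of $\varphi$ at $w_\star$ give
\[
\cE(w)\ge\ip{\nabla F(w_\star)}{w-w_\star}-\tfrac12G_\star\beta r^2+\tfrac\nu2V(w).
\]
The inner product is nonnegative on $\cC$, and $G_\star\beta r^2\le\epsilon$. Hence
\begin{equation}\label{eq:growth}
\nu V(w)\le2\cE(w)+\epsilon.
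\end{equation}
Each difference in $V(w)$ is within $\beta r^2$ of $\ip{g_j(w_0)}{w-w_\star}$. It follows that
\[
\|w-w_\star\|_\Sigma^2\le2V(w)+2\beta^2r^4\le2\eta\cE(w)+\eta\epsilon+2\beta^2r^4.
\]
By Lemma~\ref{lem:metric}(ii) and $\|w_t-w_\star\|\le r$, there is a universal constant $C_2\ge1$ with
\begin{equation}\label{eq:gap}
a_t\le18\eta Bt\,e_t+C_2U\qquad(1\le t\le k).
\end{equation}

\paragraph{Drift analysis.} Let $C_3=C_2+9C_1$. We have $a_0\le U$, and $a_1\le C_3U$ by \eqref{eq:rec}. For $1\le t<k$, substituting \eqref{eq:gap} into \eqref{eq:rec} gives
\[
a_{t+1}\le a_t-\frac{a_{t+\iota}-C_3U}{9(t+\iota)}.
\]
For either value of $\iota$, this bounds $a_{t+1}$ by a convex combination of $a_t$ and $C_3U$. Thus $a_t\le C_3U$ for all $t\le k$.

Now sum \eqref{eq:rec} over $\lceil k/2\rceil-1\le t<k$. On this range $\sum_t1/(t+1)\le2$. Since every $e_t$ is nonnegative and $\lfloor k/2\rfloor\ge k/3$,
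\[
\bE\bar\cE\lesssim\frac U{\eta Bk},\qquad\text{where }\bar\cE:=\frac1{\lfloor k/2\rfloor}\sum_{t=\lceil k/2\rceil}^{k-1}\cE(w_t).
\]

\paragraph{Averaging.} Use convexity of $\ell$ and a Taylor expansion of $\varphi$ at $\hw_k$, and average over the tail. The linear terms cancel, leaving
\[
\cE(\hw_k)\le\bar\cE+\frac{\beta r^2}{2n}\sum_j|\ell_j'(\hw_k)|.
\]
This finishes the proof when $\epsilon=G\beta r^2$. When $\epsilon=\epsilon_\star$, the last term is at most
\[
\frac{\beta r^2}2\Big(G_\star+\kappa\sqrt{V(\hw_k)}\Big)\le\frac\epsilon2+\frac\nu4V(\hw_k)+\frac{\kappa^2\beta^2r^4}{4\nu}\le\frac12\cE(\hw_k)+\epsilon
\]
by \eqref{eq:growth}. Hence $\cE(\hw_k)\le2\bar\cE+2\epsilon$, and \eqref{eq:opt} follows.
\end{proof}

\section{Proofs for Section~\ref{sec:gen}}\label{app:gen}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
For a sample $j$ in the unprimed batch, the mean value theorem gives
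\[
\ell_j'(w_t)-\ell_j'(w_t')=D_j\big(\ip{g_j(w_t)}{\Delta_t}+\varepsilon_j\big),\qquad D_j\in[\nu,\kappa],\quad|\varepsilon_j|\le\beta r\|\Delta_t\|.
\]
Also $\|g_j(w_t)-g_j(w_t')\|\le\beta\|\Delta_t\|$. The gradients of this batch at $w_t$ and $w_t'$ therefore differ by $\BJ_t^\top\BD_t\BJ_t\Delta_t$ plus a vector of norm at most $B\bar G\beta\|\Delta_t\|$. Changing to the primed batch at $w_t'$ adds at most $2GL\chi_t$. This proves the bound on $\rho_t$.

When $\chi_s=1$, let $u_s,u_s'$ be the rows of $\BJ_s,\BJ_s'$ that belong to the exchanged samples. The remaining contributions to $\BH_t-\BH_t'$ form $\BQ_t$, and each common sample at step $s$ contributes at most $2L\beta\|\Delta_s\|$ in norm. The increment $\BP_t-\BP_{t-1}$ has norm at most $L^2\chi_t$, because it lies between $-L^2\chi_t\BI$ and $L^2\chi_t\BI$.

\paragraph{An algebraic inequality.} Let $\BM_t=\eta\BD_t-\BI$, so that $0\preceq\BM_t\preceq\eta\kappa\BI$. For arbitrary vectors $v,v^+,\gamma$, define
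\begin{align*}
T_t(v,v^+,\gamma)&:=\BH_t(v^+-v)+\eta\BJ_t^\top\BD_t\BJ_tv-\BJ_t^\top\BM_t\BJ_t\gamma\\
&\phantom{:}=\BH_{t-1}(v^+-v)+\BJ_t^\top\BJ_tv^++\BJ_t^\top\BM_t\BJ_t(v-\gamma).
\end{align*}
Take the inner product of the second line with $2v^+$. For its last term, apply $2(x-y)^\top\BM_tx\ge-\frac12\|y\|_{\BM_t}^2$ with $x=\BJ_tv^+$ and $y=\BJ_t(v^+-v+\gamma)$. This gives
\begin{equation}\label{eq:alg}
2\ip{T_t(v,v^+,\gamma)}{v^+}\ge\|v^+\|_{\BH_t}^2-\|v\|_{\BH_{t-1}}^2+\lambda\|v^+-v\|^2-\frac{\eta\kappa}2\|\BJ_t(v^+-v+\gamma)\|^2.
\end{equation}

\paragraph{Comparing the updates.} Apply \eqref{eq:vi} to each run, with the other run's new iterate as $u$, and add the results. Since $\BH_t\delta_t-\BH_t'\delta_t'=\BH_t(\Delta_{t+1}-\Delta_t)+(\BP_t+\BQ_t)\delta_t'$, we obtain
\begin{equation}\label{eq:sumvi}
\ip{T_t(\Delta_t,\Delta_{t+1},0)+\eta\rho_t+(\BP_t+\BQ_t)\delta_t'}{\Delta_{t+1}}\le0.
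\end{equation}
Now \eqref{eq:energy} follows from \eqref{eq:alg} with $\gamma=0$, because $\eta\kappa\|\BJ_t\|^2\le\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Work on $E$. Taking $u$ to be the current iterate in \eqref{eq:vi} shows that
\begin{equation}\label{eq:step}
\|\delta_t\|,\ \|\delta_t'\|\le\eta BGL/\lambda_t.
\end{equation}
Hence $\|\eta\rho_t+(\BP_t+\BQ_t)\delta_t'\|$ is at most
\[
f_t:=2\eta GL\chi_t+\eta B\bar G\beta\|\Delta_t\|+\frac{\eta BGL}{\lambda_t}\Big(L^2N_t+2BL\beta\sum_{s\le t}\|\Delta_s\|\Big).
\]
For $x_t=\|\Delta_t\|_{\BH_{t-1}}$, inequality \eqref{eq:energy} gives $x_{t+1}^2\le x_t^2+2f_t\lambda_t^{-1/2}x_{t+1}$. Therefore $x_{t+1}\le x_t+2f_t\lambda_t^{-1/2}$. Since $f_t$ is symmetric in the two runs, the same bound holds in the primed metric. Thus
\[
\|\Delta_l\|_{\bar\BH_{l-1}}\le2\sum_{t<l}f_t\lambda_t^{-1/2}\qquad\text{on }E,\quad l\le k.
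\]
Put $Y=\max_{t\le k}\bE[\|\Delta_t\|\one_E]$. Using $\bE\chi_t=B/n$, we find
\[
\bE\big[\|\Delta_l\|_{\bar\BH_{l-1}}\one_E\big]\le4\Gamma_l\Big(\frac{GL}n+\bar G\beta Y\Big).
\]
The bound $Y\le r$ proves \eqref{eq:stab1}. The last display also implies $Y\le4\Theta_k(GL/n+\bar G\beta Y)$. If $8\bar G\beta\Theta_k\le1$, then $Y\le8GL\Theta_k/n$ and hence $\bar G\beta Y\le GL/n$. This proves \eqref{eq:stab2}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pe}]
Take $\lambda_t=\lambda$ for $t<k_0$, and $\lambda_t=\lambda+\mu B(t+1)$ otherwise. We have $\eta B/\lambda\le1/(\kappa L^2)$ and $BL^2\le\lambda$. So the terms with $t<k_0$ contribute at most $k_0(k_0+1)/(\kappa L^2)$ to $\Gamma_l/\sqrt{\lambda_{l-1}}$. The other terms are present only if $l>k_0$, and they contribute at most
\[
\frac{\eta B(1+L^2/\mu)}{\sqrt{\mu Bl}}\sum_{t<l}\frac1{\sqrt{\mu B(t+1)}}\le\frac{2\eta}\mu\Big(1+\frac{L^2}\mu\Big).
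\]
Thus $\Theta_k\le\Theta_\infty$ for every $k$, and \eqref{eq:stab2} applies.
\end{proof}

The next lemma concerns a single run. It controls both the increments of a moving average and the distance of the iterates from that average.

\begin{lemma}[Smoothing the path]\label{lem:smooth}
Let Assumption~\ref{as:sm} and \eqref{eq:width} hold. Put $\theta_t=4/\sqrt{t+16}$ and
\[
\tw_0=w_0,\qquad v_t=w_{t+1}-\tw_t,\qquad\tw_{t+1}=\tw_t+\theta_tv_t.
\]
Let $b=0$ if the run uses full batches, and $b=1$ otherwise. Then
\[
\sum_{t<k}\sqrt{t+1}\;\bE\|v_t\|^2\lesssim\sqrt k\,R^2,\qquad R^2:=r^2+\frac{\eta^2G^2}{L^2}+\frac{b\eta^2G^2\sqrt k}\lambda\sum_{t<k}\bE h_t.
\]
\end{lemma}

\begin{proof}
The point $\tw_t$ lies in $\cC$ and is determined by $I_0,\dots,I_{t-1}$. Also $w_{t+1}-\tw_{t+1}=(1-\theta_t)v_t$. Define
\begin{gather*}
a_t=\bE\|v_t\|_{\BH_t}^2,\qquad e_t=\bE\,\cE(w_t),\qquad\tilde e_t=\bE\,\cE(\tw_t),\\
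\varsigma_t=3b\eta^2G^2\bE h_t,\qquad\phi_t=e_{t+1}-\tilde e_t+\tfrac12G\beta\,\bE\|v_t\|^2.
\end{gather*}
By \eqref{eq:width}, $\varepsilon_0:=\eta B\bar G\beta/\lambda\le1/(8k)\le\theta_t/8$ for $t<k$. Apply Lemma~\ref{lem:drift}(b) with $\iota=1$ and $u=\tw_t$. Since $(1+\varepsilon_0)(1-\theta_{t-1})^2\le1-\theta_{t-1}$, we get
\begin{equation}\label{eq:ema}
(1-\theta_t/8)\,a_t\le(1-\theta_{t-1})\,a_{t-1}-2\eta B\phi_t+\varsigma_t.
\end{equation}
The first term on the right is absent for $t=0$.

\paragraph{Choosing weights.} Let $q_t=(t+15)^{3/2}$ and $\pi_t=q_{t+1}\theta_t-(q_{t+1}-q_t)$. We have $q_{t+1}\theta_t=4(t+16)$. The differences $q_{t+1}-q_t$ are positive, increasing and at most $\frac32\sqrt{t+16}$. Hence $3(t+16)\le\pi_t\le4(t+16)$ and $\pi_{t+1}\le\pi_t+4$. It follows that
\[
\pi_t(1-\theta_t/8)-\pi_{t+1}(1-\theta_t)\ge\tfrac78\pi_t\theta_t-4\ge9\sqrt{t+16}.
\]
Multiply \eqref{eq:ema} by $\pi_t$ and sum. Since $t+16\le16k$ for $t<k$,
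\begin{equation}\label{eq:weighted}
9\sum_{t<k}\sqrt{t+16}\,a_t\le-2\eta B\sum_{t<k}\pi_t\phi_t+64k\sum_{t<k}\varsigma_t.
\end{equation}

\paragraph{Bounding the objective terms.} Convexity of $F+\frac{G\beta}2\|\cdot\|^2$ gives $\tilde e_{t+1}\le\tilde e_t+\theta_t\phi_t$. By the definition of $\phi_t$, we also have $\tilde e_t\le e_{t+1}+\frac12G\beta r^2-\phi_t$. Together these give
\[
q_{t+1}\tilde e_{t+1}-q_t\tilde e_t\le(q_{t+1}-q_t)\big(e_{t+1}+\tfrac12G\beta r^2\big)+\pi_t\phi_t.
\]
Summing and using $\tilde e_k\ge0$, we obtain
\[
-\sum_{t<k}\pi_t\phi_t\le q_0\cE(w_0)+6\sqrt k\sum_{t<k}\big(e_{t+1}+\tfrac12G\beta r^2\big).
\]
Note that $\eta Bk\bar G\beta\le\lambda/8$. Summing Lemma~\ref{lem:drift}(b) with $u=w_\star$ therefore gives
\[
2\eta B\sum_{t<k}\big(e_{t+1}+\tfrac12G\beta r^2\big)\le\tfrac54\lambda r^2+\sum_{t<k}\varsigma_t.
\]
Finally, $\eta B\cE(w_0)\le\eta BGLr\le\lambda r\eta G/L\le\lambda R^2$. The right side of \eqref{eq:weighted} is thus $\lesssim\lambda\sqrt kR^2$. The claim follows from $a_t\ge\lambda\bE\|v_t\|^2$.
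\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first consider any two neighboring runs and any sequence $\tw_t\in\cC$. Put $X=\max_{t\le k}\|\Delta_t\|$, $N=N_{k-1}$ and $\BP_{-1}=0$. Define
\begin{align*}
\omega_t&=\BP_{t-1}(w_t'-\tw_t),\\
\xi_t&=\eta\rho_t+\BQ_t\delta_t'-(\BP_t-\BP_{t-1})(w_t'-\tw_t)+\BP_t(\tw_{t+1}-\tw_t).
\end{align*}
Then $\omega_0=0$ and
\begin{equation}\label{eq:split}
\eta\rho_t+(\BP_t+\BQ_t)\delta_t'=\xi_t+\omega_{t+1}-\omega_t.
\end{equation}
We bound $\Xi:=\sum_{t<k}\|\xi_t\|$ using Lemma~\ref{lem:energy} and \eqref{eq:step} with $\lambda_t=\lambda$. The terms containing $\beta$ total at most $\lambda X\beta\tau(\bar G+2GL^2\tau/\eta)$, which is at most $\lambda X/4$ by \eqref{eq:width}. Hence
\begin{equation}\label{eq:Xi}
\Xi\le\frac{\lambda X}4+(2\eta GL+L^2r)N+L^2\sum_{t<k}N_t\|\tw_{t+1}-\tw_t\|.
\end{equation}

\paragraph{Part (i): an independent reference run.} Suppose $B<n$, and let $\chi_t=\one\{j^\star\in I_t\}$. If $\chi_t=0$, set $I_t^\circ=I_t$. If $\chi_t=1$, form $I_t^\circ$ by replacing $j^\star$ with a fresh uniform element of $[n]\setminus I_t$. Given either value of $\chi_t$, the set $I_t^\circ$ is a uniform $B$-subset of $[n]\setminus\{j^\star\}$.

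The run with batches $I_t^\circ$ is therefore SGN on the common samples, and it is independent of $(\chi_t)_t$. It neighbors both original runs. By the triangle inequality, it suffices to bound $\bE X$ when the primed run is this reference run. If $B=n$, we keep the two original runs. They are deterministic and $\chi_t=1$, so independence holds trivially.

Let $\tw_t$, $v_t$ and $R$ be given by Lemma~\ref{lem:smooth} for the primed run, and put $S=\sum_{t<k}\sqrt{t+1}\,\bE\|v_t\|^2$. Then $S\lesssim\sqrt kR^2$, and $b\sum_{t<k}\bE h_t=\cD$ for this run.

\paragraph{Part (i): summation by parts.} For $l\le k$,
\[
\sum_{t<l}\ip{\omega_{t+1}-\omega_t}{\Delta_{t+1}}=\ip{\omega_l}{\Delta_l}-\sum_{t<l}\ip{\omega_t}{\Delta_{t+1}-\Delta_t}.
\]
Let $\Omega^2=\sum_{t\le k}\|\omega_t\|^2$. Sum \eqref{eq:energy} over $t<l$, substitute \eqref{eq:split}, and use
\[
2\ip{\omega_t}{\Delta_{t+1}-\Delta_t}\le\frac\lambda2\|\Delta_{t+1}-\Delta_t\|^2+\frac2\lambda\|\omega_t\|^2.
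\]
Maximizing over $l$ gives $\lambda X^2\le2(\Xi+\Omega)X+2\Omega^2/\lambda$, so $\lambda X\le2\Xi+4\Omega$. By \eqref{eq:Xi},
\begin{equation}\label{eq:X}
\lambda X\le4(2\eta GL+L^2r)N+4L^2\sum_{t<k}\theta_tN_t\|v_t\|+8\Omega.
\end{equation}

\paragraph{Part (i): taking expectations.} We have $\bE N=Bk/n$. By independence and the Cauchy--Schwarz inequality,
\[
\bE\sum_{t<k}\theta_tN_t\|v_t\|\le\frac{4B}n\sum_{t<k}\sqrt{t+1}\,\bE\|v_t\|\le\frac{4B}nk^{3/4}\sqrt S\lesssim\frac{Bk}nR.
\]
Next, $\|\omega_{t+1}\|\le L^2N_t\|v_t\|$. Minkowski's inequality and independence give
\[
\bE\Omega\le L^2\,\bE\sum_{s<k}\chi_s\Big(\sum_{s\le t<k}\|v_t\|^2\Big)^{1/2}\le\frac{L^2B}n\sum_{s<k}\frac{\sqrt S}{(s+1)^{1/4}}\lesssim\frac{Bk}nL^2R.
\]
Thus \eqref{eq:X} yields $\bE X\lesssim BkL^2R/(\lambda n)$. Since $\eta\kappa\ge2$, we have
\[
L^2R\le\eta\bar GL\Big(1+\sqrt{L^2\cD\sqrt k/\lambda}\Big).
\]
This proves the first bound in (i). The second follows from $\cD\le BkL^2/\lambda$, and the bound on $\epsilon_{\rm stab}$ follows from \eqref{eq:us}.

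\paragraph{Part (ii).} Use the two original runs and take $\tw_t=w_0$ for all $t$. On $E_0$, the first argument of the inner product in \eqref{eq:sumvi} is zero. Put $\gamma_t=\BH_{t-1}^{-1}\omega_t$ and $\widetilde\Delta_t=\Delta_t+\gamma_t$. Since
\[
\omega_{t+1}-\omega_t=\BH_t(\gamma_{t+1}-\gamma_t)+\BJ_t^\top\BJ_t\gamma_t,
\]
equation \eqref{eq:split} gives $T_t(\widetilde\Delta_t,\widetilde\Delta_{t+1},\gamma_t)=-\xi_t$. By \eqref{eq:alg} and $\eta\kappa\|\BJ_t\|^2\le\lambda$,
\begin{equation}\label{eq:corr}
\|\widetilde\Delta_{t+1}\|_{\BH_t}^2\le\|\widetilde\Delta_t\|_{\BH_{t-1}}^2+\eta\kappa\|\BJ_t\gamma_t\|^2+2\|\xi_t\|\|\widetilde\Delta_{t+1}\|.
\end{equation}
The Woodbury identity and $BL^2\le\lambda$ give
\[
\BH_{t-1}^{-1}-\BH_t^{-1}\succeq\tfrac12\BH_{t-1}^{-1}\BJ_t^\top\BJ_t\BH_{t-1}^{-1}.
\]
By telescoping, $\sum_t\|\BJ_t\BH_{t-1}^{-1}u\|^2\le2\|u\|^2/\lambda$ for every vector $u$ and every path. Each $\omega_t$ is a linear combination of the $2N$ vectors $u_s,u_s'$ with $\chi_s=1$, with coefficients at most $Lr$ in absolute value. Minkowski's inequality therefore gives
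\[
\sum_{t<k}\|\BJ_t\gamma_t\|^2\le8N^2L^4r^2/\lambda.
\]
Summing \eqref{eq:corr} and solving the resulting quadratic inequality yields
\[
\lambda\max_{t\le k}\|\widetilde\Delta_t\|\le2\Xi+\sqrt{8\eta\kappa}\,L^2rN.
\]
Also $\lambda\|\gamma_t\|\le L^2rN$. With \eqref{eq:Xi} and $\eta\kappa\ge2$, we conclude that
\[
\frac{\lambda X}2\le\Big(4\eta GL+\big(3+\sqrt{8\eta\kappa}\big)L^2r\Big)N\le4\eta\bar GLN\qquad\text{on }E_0.
\]
Taking expectations proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $W_0\in\{\pm1\}^{m\times n}$ consist of $n$ columns of a Hadamard matrix, and let $\bm x_j$ be the $j$th coordinate vector. Put $a=\tanh1$, so that $\frac12<a^2<1$. The hidden features $\phi_j=aW_0\bm x_j/\sqrt m$ are orthogonal and have norm $a$. Take
\[
w_0=(W_0,0),\qquad\cC=\{(W_0,f\phi_1/a^2):|f|\le1\}.
\]
On $\cC$ we have $\|c\|\le1/a$, so $L,G,r\lesssim1$. The Hessian of $\varphi$ is block diagonal over neurons, with blocks of norm $\lesssim m^{-1/2}$. The output-layer gradients alone give an NTK Gram matrix of at least $a^2\BI$.

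Let $y_1=1$, $y_1'=-1$, and let all other labels be zero. On $\cC$, the prediction is $f$ at $\bm x_1$ and zero at the other training inputs. Restricted to $\cC$, the update \eqref{eq:sgn} becomes
\[
f_0=0,\qquad f_{t+1}=f_t+\chi_t\frac{\eta a^2}{\lambda+a^2N_t}(1-f_t),\qquad f_t'=-f_t,
\]
where $\chi_t=\one\{1\in I_t\}$. The constraint $|f|\le1$ is respected because $\vartheta:=\eta a^2/\lambda\le1$.

Put $x=\min\{1,\vartheta N_{t-1}\}$. The nonzero step sizes before time $t$ sum to at least $\vartheta N_{t-1}/(1+\vartheta N_{t-1}/\eta)\ge x/2$. For $s_i\in[0,1]$ we have $\prod_i(1-s_i)\le1/(1+\sum_is_i)$. Hence
\[
f_t\ge\frac x3\ge\frac13\big(1-(1-\vartheta)^{N_{t-1}}\big).
\]
The count $N_{t-1}$ is binomial with parameters $t$ and $B/n$. So for $t\ge k/2$,
\[
\bE f_t\ge\tfrac13\big(1-e^{-\vartheta Bt/n}\big)\ge\tfrac13\big(1-e^{-\tau/(4n)}\big)\ge\tfrac1{15}\min\{1,\tau/n\}.
\]
At the test point $(\bm x_1,-1)$, the losses of the two outputs differ by twice the tail average of $f_t$. The claim follows since $2/15\ge1/8$.
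\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Here $\tau=\sqrt n$, and all constants may depend on $\eta,\nu,\kappa,G,L,r$. For large enough $C$, the hypotheses imply \eqref{eq:width} and $\lambda\ge Bk\beta^2r^2$. Since $B^{1/2}k^{1/4}\ge\tau$, Theorem~\ref{thm:sharp}(i) gives $\epsilon_{\rm stab}=\cO(n^{-1/2})$. Since $\deff\le1+L^2\sqrt n/\eta$ and $Bk\ge n$, Theorem~\ref{thm:opt}(i) gives $\bE\,\cE(\hw_k)=\cO(n^{-1/2})$. Finally, $\bE\min_\cC F\le\min_\cC\cR$, so the excess risk is at most $\epsilon_{\rm stab}+\bE\,\cE(\hw_k)$.
\end{proof}

\end{document}
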